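# *LOWER BOUNDS FOR THREE PIVOT RULES IN THE TIME TRANSPORTATION PROBLEM*

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The data are an $m\times n$ matrix $\{t_{ij}\}$ of delivery times, positive supplies $a_1,\dots,a_m$ and positive demands $b_1,\dots,b_n$ with equal totals. A *solution* is a nonnegative matrix $X=\{x_{ij}\}$ with row sums $a_i$ and column sums $b_j$. The *time transportation problem* (TTP) asks for a solution with the least *operation time*

$$t_X=\max\{t_{ij}: x_{ij}>0\}.\tag{1}$$

Such a plan ends as early as possible when all deliveries start together.

Szwarc [11] solves the TTP by passing from one basic solution to another. We need his method only for distinct times and for *nondegenerate* basic solutions, that is, those with $m+n-1$ positive entries. The basis is a spanning tree on the rows and columns. Deleting its cell $(k,l)$ of greatest time splits it in two. A cell $(i,j)$ is *admissible* if $t_{ij}<t_{kl}$, row $i$ lies in the part containing row $k$, and column $j$ lies in the part containing column $l$. If no cell is admissible, the solution is optimal. Otherwise an admissible cell enters the basis by the usual shift along a cycle, and $x_{kl}$ decreases.

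We always start from the *minimum row solution*, in which the rows are filled one after another, each in order of increasing time. The entering cell will be chosen by one of three rules.

- The *least time rule* takes the admissible cell of least time. This is the rule of [11]. It is an instance of the least index rule, later studied by Bland [3].
- The *random rule* (Random-Edge) takes an admissible cell uniformly at random.
- The *cyclic rule* scans the cells repeatedly in a fixed order, resuming after the cell that entered last. Cunningham [4] proposed it for network problems.

In [11] the method is proved finite. Lowering $x_{kl}$ is a maximum flow problem, for which Goldfarb and Hao [9] found a polynomial pivot rule based on distances in the network. Exponential examples for other network simplex rules were given by Zadeh [12] and Cunningham [4].

Superpolynomial lower bounds are known for the random rule (Friedmann, Hansen and Zwick [7]) and for the cyclic rule (see Avis and Friedmann [2]). These bounds use linear programs derived from Markov decision processes. Two other randomized rules are slow even on shortest path problems [8], but for the random and cyclic rules no such bound on network problems seems to have been known.

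Predicting the simplex method is PSPACE-complete on general linear programs for a specially designed rule [1] and for Dantzig's rule [6]. For the network simplex method with Dantzig's rule, Disser and Skutella [5] proved NP-hardness.

This paper proves the following.

- On an infinite family of problems the random rule makes at least $2^{(m+n)^{1/28}}$ iterations with probability tending to 1. On the same problems the cyclic rule makes that many iterations for almost all orders of the cells (Theorem 3).
- Predicting the solution returned by the least time rule is PSPACE-complete (Theorem 5).

All iterations in these results are nondegenerate. The results also hold for the simplex method on the classical transportation problem with costs 0 and 1. The supplies and demands are large integers with polynomially many digits. No attempt is made to optimize the exponent.

The crossed edges between consecutive levels in Section 3 go back to [12] and [5]. The idea of timing a binary counter by long chains of random pivots comes from [7]. The additional difficulty in a network is that a waiting chain advances all the time, and can be reset only by sending flow through it backwards. The anchored channels of Section 3 deal with this.

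**2. Definitions and theorems.** By a *network* we mean a connected graph with oriented edges, a source $s$ and a sink $z$. Every edge has a finite nonempty set of rational numbers, called its *stops*. Every stop has at least one *exit*, and each exit is *upward* or *downward*. A stop has exits of both kinds, except that the lowest stop of an edge may have no downward exit and the highest may have no upward exit. Such an exceptional stop is a *bound* on the flow in the edge.

A *state* consists of a flow $f$ and a spanning forest of two trees, $S\ni s$ and $Z\ni z$. The flow respects the bounds and is conserved outside $s$ and $z$. The flow in an edge equals one of its stops if and only if the edge is outside the forest. We then say that the edge *rests* at this stop. By conservation, the flow in a forest edge is a signed sum of stops of other edges.

An edge $(u,v)$ is *loaded* if $u\in S$, $v\in Z$, and *reversed* if $u\in Z$, $v\in S$. The upward exits of the stop at which a loaded edge rests are *admissible*. So are the downward exits of the stop at which a reversed edge rests.

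In a *step* we choose an admissible exit. Its edge and the forest form a path from $s$ to $z$, and we send flow along this path until one of its edges arrives at a stop. The chosen edge enters the forest and the arriving edge leaves it. They may be the same edge.

Let $V$ be greater than the value $|f|$ of the initial flow. A *run* is a sequence of steps, broken off when the value reaches $V$. It is *regular* if an admissible exit always exists, no two edges arrive at stops together, and none arrives at the final moment.

THEOREM 1. *Let a network with $N$ ordered exits, an initial state and a rational $V>|f|$ be given. One can construct in polynomial time a* TTP *with integer data, distinct times and $m+n=O(N)$, in which every exit has its own cell and the times of these cells are ordered as the exits.*

*The method reproduces every regular run, one iteration for each step. The admissible cells are those of the admissible exits, and all solutions met are nondegenerate. The operation time decreases only in the last iteration, after which the method stops.*

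Proof. Replace an edge $e=(u,v)$ with stops $c_1,\dots,c_r$ by nodes $u=w_0,w_1,\dots,w_r=v$. Every upward exit of $c_j$ becomes an arc from $w_{j-1}$ to $w_j$, and every downward exit becomes an arc in the opposite direction.

If $f_e>c_j$, one of the upward arcs carries $f_e-c_j$. If $f_e<c_j$, one of the downward arcs carries $c_j-f_e$. The other arcs carry nothing. Add an arc $k$ from $s$ to $z$ carrying $V-|f|$. The net outflow of each node is now independent of $f$, and in every state the arcs carrying positive amounts form a spanning tree.

Take a row for each arc and a column for each node. Put $W=|V|+3\sum|c|+1$, the sum being over all stops. This exceeds every amount that an arc carries in a run. An arc carrying $x$ has $x$ in the column of its head and $W-x$ in the column of its tail. The cell of an exit is the head cell of its arc, and $(k,l)$ is the head cell of the arc $k$. Add a row $k^*$ and a column $l^*$, with 1 in the cells $(k^*,l)$ and $(k^*,l^*)$. The row and column sums, multiplied by a common denominator, are the supplies and demands. Every state gives a nondegenerate basic solution.

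Assign increasing times to the following groups of cells:

1. the cell $(k^*,l)$ and the tail cells declared *low*;
2. the cells of the exits, in the given order;
3. the remaining tail cells;
4. $(k^*,l^*)$ and then $(k,l)$;
5. all other cells.

The tail cells always remain in the basis. Hence, when $(k,l)$ is deleted, the row of each arc lies on the side of its tail. The admissible cells are therefore those of the exits whose arcs lead from the side of $s$ to the side of $z$. These are exactly the admissible exits.

The shift along the cycle sends flow from $s$ to $z$ until some $|f_e-c_j|$ or $V-|f|$ vanishes. This is a step. After $(k,l)$ has left the basis, the greatest time belongs to $(k^*,l^*)$. This is the only basic cell of its column and the fastest cell of that column, so the method stops.

It remains to obtain the right start. Root the initial basis at the column $l^*$ and number the rows so that descendants come first. Every row has a parent column and at most one child column. Declare a tail cell low unless the head column is the child of its row. In the minimum row method each row then exhausts its child column, if there is one, and puts the rest into its parent column. This gives the required solution. ∎

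Remark. Give cost 1 to $(k,l)$ and to the cells of group 5, and cost 0 to all other cells. While $(k,l)$ is basic, the cells of negative reduced cost are exactly the admissible ones. After it leaves, there are none. Thus the simplex method for this classical transportation problem makes the same iterations, and Theorems 3 and 5 hold for it as well, from the same initial solution. The least time rule becomes Bland's rule.

**3. The random rule and the cyclic rule.** Let $h$ be a large integer and put

$$\theta=h^{-4},\qquad \Delta=h^{10},\qquad K=h^{14}.$$

A stop is *slow* in a given direction if it has one exit in that direction, and *fast* if it has a group of $h^9$ exits. A *barrier of length $\ell$ at $c$* is a set of $\ell$ stops within $h^{-5}$ of $c$. The network is constructed as follows.

1. Take *main vertices* $p_0,\dots,p_h=s$ and $q_0,\dots,q_h=z$. For $0\le i<h$ take *main edges* $P_i=(p_{i+1},p_i)$ and $Q_i=(q_i,q_{i+1})$. Each has a barrier at $5^i$, of length $2K$ on $P_i$ and $K$ on $Q_i$. These stops are slow upwards. Downwards the lowest $h^{11}$ are slow and the others are fast.

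2. For $0\le i<h$ take two *channels of level $i$*: $A_i$ from $p_{i+1}$ to $q_i$, and $B_i$ from $p_i$ to $q_{i+1}$. A channel of level $i$ from $u$ to $v$ is an oriented path
$$u,\ p'_{i-1},\dots,p'_0,\ q'_0,\dots,q'_{i-1},\ v$$
with its own inner vertices, called *junctions*. The edge entering $p'_j$ is denoted by $P'_j$ and the edge leaving $q'_j$ by $Q'_j$. The remaining edge is the *middle edge*. For $i=0$ it is the whole channel.

3. Join every junction to its main vertex by an *anchor*. The anchor $(p_j,p'_j)$ has bounds $\pm\theta$, and the anchor $(q'_j,q_j)$ has bounds $\pm h\theta$. These are the only stops of the anchors, and they are fast.

4. Every edge of a channel has a barrier at 0, slow upwards and fast downwards, whose lowest stop is a bound. Its length is $3K$ on $P'_j$ and $Q'_j$. On the middle edge its length is $(i+1)h^{16}$ for $A_i$ and $(i+1)h^{16}+h^{12}$ for $B_i$.

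5. The middle edge also has an *upper barrier* at $2\cdot5^i$, slow downwards and fast upwards, whose highest stop is a bound. Its length is $(2h-2i)h^{12}$ for $A_i$ and $(2h-2i-1)h^{12}$ for $B_i$.

6. Place all stops at multiples of $h^{-24}$, and add $2^{-\nu}h^{-24}$ to the $\nu$th stop of the network ($\nu=1,2,\dots$). No nonempty signed sum of distinct stops then vanishes, so two edges never arrive at stops together.

7. Put $V=5^h-3/2$. Initially the forest consists of the main edges and the anchors, and every edge of a channel rests at its lowest stop.

There are $O(h^{18})$ stops and $O(h^{27})$ exits.

We treat both rules by means of a *timetable*. It gives every exit a discrete set of moments of inspection, no two exits being inspected together. A step is made, in no time, whenever the inspected exit is admissible. We call a timetable *even* if the following hold for every moment $0\le\tau\le2^hh^{18}$.

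(F) Some exit of each fast group is inspected in $(\tau,\tau+h^{-7}]$.

(S) Let $e_1,\dots,e_\ell$ be slow exits of consecutive stops of a barrier, all leading in one direction and listed in that direction. Starting at $\tau$ and waiting for $e_1$, then for $e_2$, and so on up to $e_\ell$, takes a time between $\ell-\Delta$ and $\ell+\Delta$.

THEOREM 2. *For large $h$, the run determined by an even timetable is regular and has at least $2^h$ steps.*

Proof. There are $O(h^2)$ edges, and every stop is within $2h^{-3}$ of an integer. So in any state every flow is within $O(1/h)$ of an integer, which we call the *nominal flow*. Nominal flows are conserved and vanish on anchors. Denoting them by the letters of the edges and channels, we have

$$P_j=\varphi_j+B_j,\qquad Q_j=\varphi_j+A_j,\qquad 0\le\varphi_j:=\sum_{g<j}(A_g+B_g)\le5^j-1.\tag{2}$$

We call a channel

- *open* if all its edges are in the forest;
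- *full* if its middle edge rests in the upper barrier and its other edges are in the forest;
- *empty* if its nominal flow is 0;
- *closed* if every one of its edges rests in the barrier at 0.

The anchors of a closed channel are in the forest, so its junctions lie on the same sides as their main vertices. The *position* of an edge resting in the barrier at 0 is the number of stops below it.

All states described below have the following property.

$(*)$ The forest joins every main vertex to $s$ or $z$ through main edges and open channels only, and none of these forest edges has its nominal flow at one of its barriers.

These edges cannot end a step which sends an amount $o(1)$. Neither can the forest edges of a full channel. We make four observations, each valid as long as $(*)$ holds.

(i) If an anchor of an open or full channel is chosen, it moves to its other bound and the forest does not change. Such steps may be ignored.

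(ii) Consider a resting main edge, the middle edge of a full channel, or any edge of a closed channel. It moves from stop to stop, upwards while loaded and downwards while reversed. The forest does not change until the edge gets through its barrier. By (S), uninterrupted slow motion for a time $\tau$ covers $\tau+O(\Delta)$ stops. By (F), fast motion through a whole barrier takes time $O(\Delta)$.

(iii) Let a channel of level $i$ be closed, and let all $p_j$ stay in $S$ and all $q_j$ in $Z$. Then its edges cross their barriers at 0 one after another, in the order
$$\text{middle edge},\ P'_0,\dots,P'_{i-1},\ Q'_0,\dots,Q'_{i-1}.$$

For $i=0$ this is clear. For $i>0$, the step in which the middle edge gets through fills the anchor of $p'_0$. Then $p'_0$ passes to $Z$ and $P'_0$ becomes loaded. In the same way the crossing of $P'_j$, $j<i-1$, fills the anchor of $p'_{j+1}$. The anchor of $q'_0$ now carries about $i\theta<h\theta$, and it is filled when $P'_{i-1}$ gets through. Then $q'_0$ and all $p'_j$ pass to $S$, and $Q'_0$ becomes loaded. The crossing of $Q'_j$, $j<i-1$, fills the anchor of $q'_{j+1}$.

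At each moment exactly one exit in the channel and its anchors is admissible. During a crossing, the other edges of the path are at least $\theta/2$ from their stops, so the timing of (ii) applies. During the last crossing all junctions hang from $u$. That crossing therefore requires only $u\in S$ and $v\in Z$.

(iv) Let a channel be empty. List $u$, the main vertices of its junctions in order, and $v$. Suppose that in this list all members of $Z$ precede all members of $S$. Then the flows in the edges of the channel do not increase, and its steps do not change the sides of main vertices. If both sides occur in the list and stay fixed for a time $h^{11}/2$, the edge at which the side changes comes to rest at position 0.

To see this, note that by $(*)$ only steps whose exit belongs to the channel or its anchors pass through it. Such a step enters from a main vertex in $S$ and leaves at one in $Z$. So it traverses the channel backwards, and is ended within the channel or its anchors after an amount $o(1)$. While the sides are fixed, the flow in each anchor is also monotone. Hence there are at most as many of these steps as stops, namely $O(h^{17})$. All of them are fast. After a time $O(\Delta)$, no exit of the channel or its anchors is admissible.

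Suppose that some junction then lies in $S$ although its main vertex lies in $Z$, and take the first such junction. The edge entering it is reversed, and so must be at position 0. Its anchor must be at the bound which takes at least $\theta/2$ out of the junction. The edge leaving it carries at least $-h^{-5}$. This contradicts conservation. Symmetrically, there is no last junction lying in $Z$ with its main vertex in $S$. Thus the edge at which the side changes is reversed, and so it is at position 0. This proves (iv).

We say that a state *represents* the number $\sum_{j<h}\varepsilon_j2^j$, where $\varepsilon_j\in\{0,1\}$, if the following hold.

- All main edges are in the forest.
- The channels of level $j$ are full if $\varepsilon_j=1$ and closed if $\varepsilon_j=0$.
- In every closed channel the middle edge is at position 0. The edges $P'_j$ and $Q'_j$ are at position 0 if $\varepsilon_j=0$. If $\varepsilon_j=1$, their positions are within $3\Delta$ of $2K$ and $K$ respectively.

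The initial state represents 0. We show that a state representing a number less than $2^h-1$ is followed, within time $h^{18}$, by one representing the next number. Let $i$ be the least index with $\varepsilon_i=0$, so that $\varphi_i=5^i-1$. The channels of levels above $i$ will stay closed or full. By (2), the main edges of those levels stay away from their barriers. The round has four stages.

(a) *Waiting.* By (iii), the channel $A_i$ gets through its barriers at 0 in time
$$(i+1)h^{16}+3iK+O(h\Delta).$$
The channel $B_i$ needs $h^{12}$ more, again with an error $O(h\Delta)=O(h^{11})$. So $A_i$ is first. At that moment $B_i$ is in its last crossing, which takes at least $K$ in all, and has $O(h^{12})$ stops left.

The middle edges of closed channels of higher levels have not got through, since $3hK=o(h^{16})$. The middle edges of full channels have been loaded throughout and are at their highest stops.

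(b) *Turning.* The last step of $A_i$ raises its nominal flow to 1. By (2), $Q_i$ arrives at its barrier and leaves the forest. The channel $A_i$ is open, and $q_0,\dots,q_i$ pass to $S$.

After a time $O(h^{12})$ the channel $B_i$ likewise opens with nominal flow 1. The edge $P_i$ arrives at its barrier, and $p_0,\dots,p_i$ pass to $Z$. We call this arrangement of the main vertices *turned*. Both $P_i$ and $Q_i$ remain loaded until they get through, which takes more than $K/2$ from now.

(c) *Emptying the lower levels.* In the turned arrangement, the middle edges of the full channels of levels below $i$ are reversed and descend slowly. We claim that they get through their upper barriers in the order
$$B_{i-1},\ A_{i-1},\ \dots,\ B_0,\ A_0,$$
each after the preceding channel has become empty.

When $B_j$ gets through, flow is sent along $A_i$, backwards along $B_j$, and along $B_i$. By (2), $B_j$ falls to 1, and $P_j$ arrives at the top of its barrier. Now $B_j$ is open, and $p_0,\dots,p_j$ hang from $q_{j+1}$ and lie in $S$. The edge $P_j$ is reversed and descends for a time $h^{11}+O(\Delta)$. We call this the *pause at $P_j$*. Its last step makes $B_j$ empty and restores the turned arrangement.

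In the same way $A_j$ falls to 1. A *pause at $Q_j$* follows, during which $q_0,\dots,q_j$ lie in $Z$, and then $A_j$ becomes empty.

During a pause the remaining full channels of levels below $i$ have both ends on one side and stand still. The only exception is $A_j$ in the pause at $P_j$, and it gains $O(h^{11})$ stops. The at most $2h$ interruptions cause a further error $O(h\Delta)=O(h^{11})$. The lengths of the upper barriers increase by $h^{12}$ along the stated order, so the claim follows.

All this takes time $O(h^{13})$, during which $A_i=B_i=5^i-\varphi_i$ rise to $5^i$. The turned arrangement then persists for at least $K/3$.

Consider the empty channels of a level $g>j$ during the pause at $P_j$. Their edges $P'_j$ come to rest at position 0. This follows from (iv) if $g<i$, and from (ii) if $g>i$. The same happens to $Q'_j$ in the pause at $Q_j$, and to the middle edges of all empty channels in the final turned period.

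None of these edges rises again before the round ends. For $g<i$, the hypothesis of (iv) holds from the moment the channel becomes empty. For $g>i$, the only edges of a closed channel that are loaded after stage (a) are $P'_i$ and $Q'_i$. In particular, all channels of levels below $i$ are now closed.

(d) *Turning back.* The edge $Q_i$ gets through before $P_i$, since it started earlier and its barrier is half as long. The channel $A_i$ rises to $2\cdot5^i$ and becomes full, and $q_0,\dots,q_i$ return to $Z$. Then $P_i$ gets through, $B_i$ becomes full, and $p_0,\dots,p_i$ return to $S$.

In the closed channels of levels above $i$, the edges $P'_i$ and $Q'_i$ started at position 0. They have been loaded exactly as long as $P_i$ and $Q_i$. By (S), their positions are within $3\Delta$ of $2K$ and $K$, so they have stayed inside their barriers of length $3K$. The edges $P'_j$, $Q'_j$ with $j>i$ have not moved. Thus the state represents the next number.

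The nominal value of the flow reaches $5^h-1$ only in the last step of round $2^h-1$, and the run is broken off during that step. Every round has at least four steps, which proves the theorem. ∎

THEOREM 3. *For every large $h$ one can construct, in time polynomial in $h$, a* TTP *with integer data, distinct times and $m+n=O(h^{27})$ on which the method, started from the minimum row solution, makes at least $2^h\ge2^{(m+n)^{1/28}}$ nondegenerate iterations*

(a) *under the random rule, with probability at least $1-2^{-h}$;*

(b) *under the cyclic rule, for all but a fraction $2^{-h}$ of the orders of the cells.*

Proof. By Theorems 1 and 2, it is enough to represent each rule by a random timetable which is even with probability at least $1-2^{-h}$.

(a) Inspect the exits at the points of independent Poisson processes of rate 1. The next exit used is then uniform among the admissible ones, independently of the past.

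Divide time into intervals of length $h^{-7}/2$. A given fast group misses a given interval with probability $e^{-h^2/2}$. If this never happens, (F) holds.

The moment of completion in (S) is monotone in $\tau$, so it suffices to test integer $\tau$ with $\Delta-1$ in place of $\Delta$. The time taken is a sum of $\ell\le2h^{17}$ independent exponential variables of mean 1. By Bernstein's inequality, it differs from $\ell$ by more than $\Delta-1$ with probability $e^{-\Omega(h^3)}$. There are only $2^hh^{O(1)}$ events to exclude.

(b) Give the cells independent phases, uniform in $[0,2)$, and inspect each cell at its phase and then with period 2. This is the cyclic rule for a uniformly random order.

A fast group misses an interval of length $h^{-7}/2$ with probability at most $e^{-h^2/4}$. In (S) the first wait is at most 2. The other waits are the differences of consecutive phases modulo 2, which are independent and uniform in $[0,2)$. Hoeffding's inequality again gives the bound $e^{-\Omega(h^3)}$, and we conclude as in (a). ∎

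**4. The least time rule.** In this section a stop has at most one exit in each direction. The exits are ordered, and the first admissible one is always used.

It is convenient to let the source and the sink vary. A *tree state* consists of a spanning tree and a flow within the bounds, not necessarily conserved, such that exactly the edges outside the tree rest at stops.

The *shipment* $[u,v,\delta]$ sends the amount $\delta$ from $u$ to $v$ along the tree. Whenever an edge arrives at a stop, it is removed. It is replaced by the edge of the first exit that is admissible with source $u$ and sink $v$, and the sending continues. The shipment is *regular* if such an exit always exists, no two edges arrive together, and none arrives at the final moment. If $u=v$, nothing happens.

We first build a memory. Take a rooted tree whose vertices are called *gates*, and a further vertex $o$. Let $L$ be the number of gates plus 2. Every gate $g$ has two edges:

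- an *output edge* to its parent (to $o$ for the root), with bounds 0 and 1;
- a *ground edge* $(g,o)$ with stops $-L$ and $L$, each having exits in both directions.

The six exits of a gate are ordered as follows. First come the two ground exits leading into $(-L,L)$, then the two exits of the output edge, and then the other two ground exits. The exits of a gate precede those of its children.

The gates are *idle* if all ground edges are in the tree and the flow in the edges of the memory is conserved at every gate. The flow in the output edge of $g$ is then a *bit* $y_g$. Let $I_g$ be the sum of the bits of the children of $g$. For an integer $0\le\kappa<L$ we define two *instructions*:

$$\begin{aligned}\mathrm{SET}(g,\kappa)&:\ [g,o,\delta],\ [o,g,\delta],&\delta&=L+\tfrac32-\kappa,\\ \mathrm{CLEAR}(g,\kappa)&:\ [o,g,\delta],\ [g,o,\delta],&\delta&=L-\tfrac12+\kappa.\end{aligned}$$

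Applied to idle gates, both are regular and leave the gates idle. Their only effect is the following:

$$\mathrm{SET}(g,\kappa)\text{ makes }y_g=1\text{ if }I_g\ge\kappa;\qquad \mathrm{CLEAR}(g,\kappa)\text{ makes }y_g=0\text{ if }I_g<\kappa.\tag{3}$$

To check this for SET, let $\sigma$ be the net amount shipped from $g$. The ground edge carries $\sigma+I_g-y_g$. If it arrives at $L$, the gate $g$ is cut off alone. If $y_g=0$, the output edge enters and reaches 1 at $\sigma=L+1-I_g$. Once the output edge is at 1, the ground edge continues above $L$.

The value $L+1-I_g$ is passed exactly when $I_g\ge\kappa$. In that case, on the way back the ground edge arrives at $L$ and re-enters by its inward exit, so the bit remains 1. Otherwise a partly filled output edge is still in the tree and returns to 0, after which the ground edge re-enters.

All arrivals occur singly and at integer $\sigma\neq0$. The other ground edges stay inside $(-L,L)$. The argument for CLEAR is symmetric, the output edge reaching 0 at $\sigma=-L-I_g$.

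A *program* is a finite sequence of shipments which contains at least one instruction. We require that its first and last shipments involve $o$, and that any two consecutive shipments have a common vertex. Its *inverse* is obtained by reversing the order and the directions of the shipments. Every instruction is its own inverse.

THEOREM 4. *Let $w$ be a program of $r$ shipments in a network $\mathcal N$. One can add two vertices $\alpha,\omega$ and $O(r)$ edges, having an initial setting with zero flows and a final setting, so that the following hold. Here $\delta(w)$ is the total amount shipped in $w$ plus $2r+2$.*

(a) *From the initial setting, $[\alpha,\omega,\delta(w)]$ acts on $\mathcal N$ as $w$ and leads to the final setting. From the final setting, $[\omega,\alpha,\delta(w)]$ acts as the inverse of $w$ and leads to the initial setting. Both statements assume that the corresponding shipments in $\mathcal N$ are regular, and the new shipment is then regular too.*

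(b) *In either setting, regular shipments of $\mathcal N$ proceed as before. The pair $[o,\omega,1],[\omega,o,1]$ is regular and changes nothing.*

Proof. Put $[o,o,2]$ at both ends of $w$. Between any two consecutive shipments of $w$ insert $[v,v,2]$, where $v$ is a common vertex. Consecutive shipments now agree in their origin or in their destination.

For every maximal block of consecutive shipments with the same origin $u$, add an edge $(\alpha,u)$. Its bounds are 0 and the total amount of the block. Omit the lower bound of the first edge and the upper bound of the last. In the same way add a list of edges $(v,\omega)$ for the blocks with the same destination $v$.

All new exits follow all old ones. In each list the upward exits are ordered as the blocks, and the downward exits in the opposite order.

In the initial setting all new flows are 0, and the first edge of each list is in the tree. In the final setting every new edge carries the amount of its block, and the last edge of each list is in the tree. In both settings $\alpha$ and $\omega$ are leaves attached to $o$, by edges at distance at least 2 from their stops. Since old exits come first, this gives (b).

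During $[\alpha,\omega,\delta(w)]$ the tree contains one edge $(\alpha,u)$ and one edge $(v,\omega)$, so flow crosses $\mathcal N$ from $u$ to $v$. If an old edge leaves, regularity provides an admissible old exit, and the choice is the same as in $\mathcal N$.

If $(\alpha,u)$ becomes filled, a block has ended. No old edge arrives at that moment, and the block of destinations does not end. The vertex $\alpha$ is cut off alone, and the first admissible exit is that of the next edge in its list. The same holds for $\omega$. Thus $w$ is executed.

In the opposite shipment the edges are emptied from the last to the first, because of the order of the downward exits. This executes the inverse of $w$. ∎

THEOREM 5. *The following problem is* PSPACE*-complete. Given a* TTP *with integer data and distinct times, and a cell $(i,j)$, decide whether the method with the least time rule, started from the minimum row solution, meets only nondegenerate solutions and stops with $x_{ij}>0$. The problem remains* PSPACE*-hard on instances in which all solutions met are nondegenerate.*

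Proof. The method can be followed in polynomial space, since only the current basic solution has to be stored.

For hardness we use the fact that deciding the truth of a quantified Boolean formula in prenex conjunctive normal form is PSPACE-complete [10]. Let the formula be
$$\mathsf Q_h\xi_h\cdots\mathsf Q_1\xi_1\,F,$$
where $F$ has $r$ clauses.

Take gates $g_0,\dots,g_h$, with $g_{i-1}$ the only child of $g_i$. The children of $g_0$ are gates for the clauses. The children of a clause gate are gates for the occurrences of literals in that clause. By (3), a variable can be given either value by applying $\mathrm{SET}(\cdot,0)$ or $\mathrm{CLEAR}(\cdot,1)$ to the gates of its literals.

We define programs $w_0,\dots,w_h$ in turn. After defining $w_i$, we enlarge the network by Theorem 4, obtaining vertices $\alpha_i,\omega_i$. Let $J_i$ be the pair $[o,\omega_i,1],[\omega_i,o,1]$, and put

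$$\mathrm{CALL}_i=J_i,\ [\alpha_i,\omega_i,\delta(w_i)],\ J_i,\qquad \mathrm{BACK}_i=J_i,\ [\omega_i,\alpha_i,\delta(w_i)],\ J_i.$$

These two sequences are inverse to each other. The pairs $J_i$ serve only to give consecutive shipments a common vertex.

The program $w_0$ performs $\mathrm{CLEAR}(c,1)$ and $\mathrm{SET}(c,1)$ for every clause gate $c$, and then $\mathrm{CLEAR}(g_0,r)$ and $\mathrm{SET}(g_0,r)$. For $i\ge1$ the program $w_i$ is as follows.

1. Give $\xi_i$ the value 0.
2. Perform $\mathrm{CALL}_{i-1}$, $\mathrm{CLEAR}(g_i,1)$, $\mathrm{SET}(g_i,1)$, $\mathrm{BACK}_{i-1}$.
3. Give $\xi_i$ the value 1.
4. Perform $\mathrm{CALL}_{i-1}$. Then perform $\mathrm{SET}(g_i,1)$ if $\mathsf Q_i=\exists$, or $\mathrm{CLEAR}(g_i,1)$ if $\mathsf Q_i=\forall$. Then perform $\mathrm{BACK}_{i-1}$.

Suppose that the gates are idle and that the edges added for $w_0,\dots,w_{i-1}$ are in their initial settings. We claim the following.

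- Both $w_i$ and its inverse are regular and restore these conditions.
- They change only the bits of the clause gates, of $g_0,\dots,g_i$, and of the literals of $\xi_1,\dots,\xi_i$.
- After $w_i$, the bit of $g_i$ is the value of $\mathsf Q_i\xi_i\cdots\mathsf Q_1\xi_1F$, the remaining literals being read from their gates.

For $i=0$ this follows from (3). For $i\ge1$, both $w_i$ and its inverse consist of instructions and of $\mathrm{CALL}_{i-1}$ and $\mathrm{BACK}_{i-1}$ in alternation. The first two assertions therefore follow from Theorem 4 and induction. Step 2 stores in $g_i$ the value for $\xi_i=0$. Step 4 combines it with the value for $\xi_i=1$, by disjunction or conjunction as required. Neither $\mathrm{CALL}_{i-1}$ nor $\mathrm{BACK}_{i-1}$ changes this bit, so the third assertion holds.

Finally add a source $s$ and an edge $(s,\alpha_h)$ whose only stop is the lower bound 0. Put $z=\omega_h$ and $V=\delta(w_h)$. Start with zero flow, idle gates, initial settings and $S=\{s\}$. The run is regular and performs the shipment $[\alpha_h,\omega_h,V]$.

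The network has polynomial size. Since $\delta(w_i)$ exceeds $4\delta(w_{i-1})$ only by a polynomial in the length of the formula, all numbers have polynomially many digits. Apply Theorem 1, and consider the cell of the upward exit of the output edge of $g_h$. In the final solution this cell is positive exactly when the bit of $g_h$ is 1, that is, when the formula is true. ∎

**5. Example.** The table shows the round of Section 3 which leads from the number 1 to the number 2. Only the levels 0 and 1 change their nominal flows. The many small steps between consecutive lines are omitted.

| Stage | $A_0$ | $B_0$ | $A_1$ | $B_1$ | Value | Which of $p_1,p_0,q_0,q_1$ lie in $S$ |
|---|---|---|---|---|---|---|
| (a) | 2 | 2 | 0 | 0 | 4 | $p_1,p_0$ |
| (b) | 2 | 2 | 1 | 0 | 5 | all |
| (b) | 2 | 2 | 1 | 1 | 6 | $q_0,q_1$ |
| (c), pause at $P_0$ | 2 | 1 | 2 | 2 | 7 | $p_0,q_0,q_1$ |
| (c) | 2 | 0 | 3 | 3 | 8 | $q_0,q_1$ |
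| (c), pause at $Q_0$ | 1 | 0 | 4 | 4 | 9 | $q_1$ |
| (c) | 0 | 0 | 5 | 5 | 10 | $q_0,q_1$ |
| (d) | 0 | 0 | 10 | 5 | 15 | none |
| (d) | 0 | 0 | 10 | 10 | 20 | $p_1,p_0$ |

Every channel of a higher level offers a shortcut, and in the first line its middle edge is advancing. That edge is pushed back to position 0 when $q_0\in S$ and $p_0\in Z$. The edges $P'_0$ and $Q'_0$, which advanced in the preceding round, are pushed back in the two pauses. Thus the value of the flow grows in every step, while the progress made on these edges is lost.

### References

[1] I. Adler, C. Papadimitriou and A. Rubinstein, *On simplex pivoting rules and complexity theory*, Proc. IPCO 2014; arXiv:1404.3320.

[2] D. Avis and O. Friedmann, *An exponential lower bound for Cunningham's rule*, Math. Programming 161 (2017), pp. 271-305.

[3] R. G. Bland, *New finite pivoting rules for the simplex method*, Math. Oper. Res. 2 (1977), pp. 103-107.

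[4] W. H. Cunningham, *Theoretical properties of the network simplex method*, Math. Oper. Res. 4 (1979), pp. 196-208.

[5] Y. Disser and M. Skutella, *The simplex algorithm is NP-mighty*, Proc. SODA 2015; arXiv:1311.5935.

[6] J. Fearnley and R. Savani, *The complexity of the simplex method*, Proc. STOC 2015; arXiv:1404.0605.

[7] O. Friedmann, T. D. Hansen and U. Zwick, *Subexponential lower bounds for randomized pivoting rules for the simplex algorithm*, Proc. STOC 2011, pp. 283-292.

[8] O. Friedmann, T. D. Hansen and U. Zwick, *Random-Facet and Random-Bland require subexponential time even for shortest paths*, arXiv:1410.7530.

[9] D. Goldfarb and J. Hao, *A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time*, Math. Programming 47 (1990), pp. 353-365.

[10] L. J. Stockmeyer and A. R. Meyer, *Word problems requiring exponential time*, Proc. STOC 1973, pp. 1-9.

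[11] W. Szwarc, *The time transportation problem*, Zastosow. Matem. 8 (1966).

[12] N. Zadeh, *A bad network problem for the simplex method and other minimum cost flow algorithms*, Math. Programming 5 (1973), pp. 255-266.
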